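\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\Ene}{\mathcal{E}}
\newcommand{\Mass}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\frac{d}{dt}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Time averages for Basis Pursuit]
{Time Averages of Physarum Dynamics and Duality for Basis Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short and self-contained proof of a theorem of Facca,
  Cardin and Putti: Physarum Dynamics is globally well posed and has a
  Lyapunov functional whose minimum equals the values of the Basis
  Pursuit problem and of its dual. No duality theorem is used.
  Averaging the potential in time produces a dual optimizer, and testing
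  against this one vector gives the equalities and identifies all
  minimizers. The same computation shows that every trajectory
  converges to a single optimal point, with objective error $O(1/t)$,
  even when the optimum is not unique.
\end{abstract}

\maketitle

\section{Introduction}

The slime mold \emph{Physarum polycephalum} finds short routes between
food sources~\cite{NYT}. Tero, Kobayashi and Nakagaki~\cite{TKN} modeled
it as an electrical network whose conductivities adapt to the current.
Let $A\in\R^{n\times m}$ be the incidence matrix of the network,
$w\in\R^m$ the vector of its positive edge lengths, $f\in\R^n$ the
forcing, and $G=\diag(w)^{-1}A^T$ the discrete gradient. In
\emph{Physarum Dynamics} (PD) the conductivity $\mu(t)\in\R^m$, the
potential $u(t)\in\R^n$ and the flux $v(t)\in\R^m$ obey
\begin{subequations}\label{eq:pd}
  \begin{align}
    &v=\mu\,Gu,\qquad Av=f,\\
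    &\partial_t\mu=|v|-\mu,\qquad \mu(0)=\hat\mu>0 .
  \end{align}
\end{subequations}
Throughout, products, quotients, inequalities and scalar functions of
vectors in $\R^m$ are componentwise. Straszak and Vishnoi~\cite{SV}
allowed $A$ to be a general matrix, in order to solve the \emph{Basis
Pursuit} (BP) problem
\begin{equation}\label{eq:bp}
  P:=\min\{\|v\| : Av=f\},\qquad \|v\|:=\sum_{e=1}^m w_e|v_e| .
\end{equation}

The main result of Facca, Cardin and Putti~\cite[Proposition~2]{FCP}
states that PD has a unique global solution, that the functional $\Lyap$
introduced in~\cite{FDCP} for continuous optimal transport decreases
along it, and that minimizing $\Lyap$ is equivalent both to BP and to
the dual of BP. Their proof passes from $\Lyap$ to BP by rewriting the
energy as a minimum over fluxes, through a convex duality lemma quoted
from~\cite{ET}. The shortest earlier argument known to us, due to
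Bonifaci~\cite[end of Section~3]{B21}, makes the same passage with
Thomson's principle and a variational formula for the $\ell_1$ norm. It
computes the infimum of $\Lyap$ over $\mu>0$, whereas minimizers usually
have zero entries. On either route the dual problem calls for one more
duality theorem; see also~\cite{FB}. A multi-commodity version of the
equalities appears in~\cite[Theorem~3]{BFF}.

Our first purpose is to dispense with both duality results. The idea is
that every solution of PD satisfies
\begin{equation}\label{eq:key}
  |Gu|=1+\partial_t\log\mu,
  \qquad
  f^Tu\ \ge\ \|v\|+\ddt\|\mu\| .
\end{equation}
Thus, \emph{up to time derivatives}, the potential obeys the dual
constraint and closes the duality gap. Averaging in time disposes of the
derivatives and gives a dual optimizer. The rest is read off from the
equality cases of two one-line inequalities. The energy is never
rewritten in terms of fluxes, and zero conductivities need no separate
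treatment.

Time averaging is an old device. Ito et al.~\cite[Section~3.4]{IJNT}
integrate the analogue of the first relation in~\eqref{eq:key} for the
directed dynamics on graphs. Averaged iterates also serve as dual
certificates in the multiplicative weights proof of the minimax
theorem~\cite{FS} and in reweighted least squares~\cite{EV}. What we add
is the observation that the pair~\eqref{eq:key} suffices for the theorem
of~\cite{FCP}.

Our second purpose is to obtain convergence from the same computation.
Becker et al.~\cite[Theorem~1.2]{BBKKM}, who also allow some zero
weights, proved that $\mu(t)$ approaches the optimal set. They use basic
feasible solutions, an auxiliary linear program and a classification of
equilibria. The shorter proof in~\cite{KKM} uses LaSalle's principle and
assumes that basic feasible solutions have distinct costs. For positive
weights we need none of this, and we obtain a single limit point and a
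rate.

Section~\ref{sec:lyap} fixes the notation and introduces $\Lyap$.
Section~\ref{sec:main} states and proves the theorem of~\cite{FCP}, and
corrects its uniqueness clause. Section~\ref{sec:conv}, on which that
proof does not depend, treats convergence.

\section{From Physarum Dynamics to the Lyapunov functional}
\label{sec:lyap}

Let $w>0$, and let $A$ be any real $n\times m$ matrix of rank $n$, as
in~\cite{FCP}. Then $G$ is injective. The minimum in~\eqref{eq:bp} is
attained, since it is the distance from the origin to a nonempty affine
subspace. (If $A$ has lower rank and $f\in\operatorname{Im}A$, then $Gu$
and $f^Tu$ depend only on the orthogonal projection of $u$ on
$\operatorname{Im}A$, and everything below applies with $u$ restricted
to that subspace.)

With the weighted product $\ip{x}{y}:=\sum_e w_ex_ey_e$, the definition
of $G$ reads
\begin{equation}\label{eq:parts}
  (Av)^Tu=\ip{v}{Gu}\qquad\text{for all } v\in\R^m,\ u\in\R^n .
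\end{equation}
The symmetric matrix $S[\mu]:=A\diag(\mu)G$ therefore satisfies
$u^TS[\mu]u=\ip{\mu}{(Gu)^2}$, and it is invertible for $\mu>0$. Hence
PD is the following ODE on the open positive orthant:
\begin{equation}\label{eq:ode}
  \partial_t\mu=\mu\,(|g|-1),\quad \mu(0)=\hat\mu,
  \qquad\text{where } g=Gu,\quad u=S[\mu]^{-1}f .
\end{equation}

For $\mu\ge0$, the functional of~\cite{FCP} is $\Lyap:=\Ene+\Mass$,
where
\[
  \Ene(\mu):=\sup_{u\in\R^n}\Big\{f^Tu-\frac12u^TS[\mu]u\Big\}
  \in[0,+\infty],
  \qquad
  \Mass(\mu):=\frac12w^T\mu .
\]
Moving the mass inside the supremum, as is customary in mass
optimization~\cite{BBS}, we write
\begin{equation}\label{eq:phi}
  \Lyap(\mu)=\sup_{u\in\R^n}\Phi(\mu,u),
  \qquad
  \Phi(\mu,u):=f^Tu+\frac12\ip{\mu}{1-(Gu)^2}.
\end{equation}

The only result we quote is the basic theorem on
ODEs~\cite[Chapter~II]{H}: a locally Lipschitz vector field on an open
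subset of $\R^m$ has a unique maximal forward solution from each initial
point, and this solution is global unless it leaves every compact subset
of the domain within a bounded time interval.

\section{From the Lyapunov functional to Basis Pursuit}
\label{sec:main}

\begin{Prop}[{cf.~\cite[Proposition~2]{FCP}}]\label{prop:main}
  For every $\hat\mu>0$, equation~\eqref{eq:ode} has a unique solution
  $\mu(t)>0$, defined for all $t\ge0$, and along it
  \begin{equation}\label{eq:lie}
    \ddt\Lyap(\mu(t))
    =-\frac12\sum_{e=1}^m w_e\,\mu_e\,(|g_e|+1)\,(|g_e|-1)^2 .
  \end{equation}
  The following three extrema are attained and are equal:
  \begin{equation}\label{eq:three}
    \min_{\mu\ge0}\Lyap(\mu)
    =\min\{\|v\| : Av=f\}
    =\max\{f^Tu : |Gu|\le1\}.
  \end{equation}
  For every maximizer $u^*$, the formulas
  \begin{equation}\label{eq:relation}
    v^*=\mu^*\,Gu^*,\qquad \mu^*=|v^*|
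  \end{equation}
  define mutually inverse bijections between the minimizers $\mu^*$ of
  $\Lyap$ and the solutions $v^*$ of BP. In particular, $\mu^*$ is
  unique if and only if $v^*$ is.
\end{Prop}

\begin{Remark}\label{rem:unique}
  In~\cite{FCP} the minimizers are called unique. This has to be read
  as a hypothesis on the data, because it can fail (see also~\cite{FB}).
  For $A=(1\ \ 1)$, $w=(1,1)$ and $f=1$ we have
  $\Lyap(\mu)=\frac12(s+1/s)$ with $s=\mu_1+\mu_2$, and every
  $\mu=v=(\theta,1-\theta)$ with $0\le\theta\le1$ is optimal.
  Proposition~\ref{prop:main} gives the original statement whenever BP
  has a unique solution, and all its other assertions in general.
\end{Remark}

We first record when the supremum in~\eqref{eq:phi} is attained.

\begin{Lemma}\label{lem:max}
  Let $\mu\ge0$ and $u\in\R^n$. Then
  $\nabla_u\Phi(\mu,u)=f-A(\mu\,Gu)$, and $\Lyap(\mu)=\Phi(\mu,u)$ if
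  and only if this vector is zero.
\end{Lemma}

\begin{proof}
  Expanding the square and using~\eqref{eq:parts}, we find
  \begin{equation}\label{eq:expand}
    \Phi(\mu,u+z)-\Phi(\mu,u)
    =\big(f-A(\mu\,Gu)\big)^Tz-\frac12\ip{\mu}{(Gz)^2}.
  \end{equation}
  This is nonpositive for all $z$ exactly when its linear part vanishes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
  \emph{Step 1: the trajectory.}
  By Cramer's rule $S[\mu]^{-1}f$ is smooth in $\mu>0$. So the vector
  field in~\eqref{eq:ode} is locally Lipschitz, and there is a unique
  maximal solution, on an interval $[0,T)$. Along it
  $\Lyap(\mu)=\Phi(\mu,u)$ and $\nabla_u\Phi(\mu,u)=0$ by
  Lemma~\ref{lem:max}. The chain rule gives
  \[
    \ddt\Lyap(\mu)=\frac12\ip{\partial_t\mu}{1-g^2}
    =-\frac12\ip{\mu}{(|g|+1)(|g|-1)^2}\le0,
  \]
  which is~\eqref{eq:lie}. Since $\partial_t\mu\ge-\mu$ and
  $\frac12\|\mu\|=\Phi(\mu,0)\le\Lyap(\mu)$, we obtain
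  \begin{equation}\label{eq:bounds}
    \mu(t)\ge e^{-t}\hat\mu,\qquad \|\mu(t)\|\le2\Lyap(\hat\mu).
  \end{equation}
  If $T$ were finite, the solution would stay in a compact subset of the
  open orthant. Hence $T=\infty$.

  \smallskip
  \emph{Step 2: the time average.}
  The first relation in~\eqref{eq:key} is~\eqref{eq:ode} divided by
  $\mu$. For the second, apply~\eqref{eq:parts} to $v=\mu g$ and use
  $g^2\ge2|g|-1$:
  \[
    f^Tu=\ip{\mu}{g^2}\ge\ip{\mu}{|g|}+\ip{\mu}{|g|-1}
    =\|v\|+\ddt\|\mu\| .
  \]
  Here $\|v\|\ge P$, because $Av=f$. Averaging~\eqref{eq:key} over
  $[0,t]$, we see that $\bar u(t):=\frac1t\int_0^tu(s)\,ds$ satisfies
  \[
    |G\bar u(t)|\le1+\frac1t\log\frac{\mu(t)}{\hat\mu},
    \qquad
    f^T\bar u(t)\ge P-\frac{\|\hat\mu\|}{t}.
  \]
  As $\mu(t)$ is bounded above and $G$ is injective, $\bar u(t)$ has a
  cluster point $u^*$ for $t\to\infty$, with $|Gu^*|\le1$ and
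  $f^Tu^*\ge P$. On the other hand, any $v$ and $u$ with $Av=f$ and
  $|Gu|\le1$ satisfy
  \begin{equation}\label{eq:weak}
    \|v\|\ge\ip{v}{Gu}=f^Tu .
  \end{equation}
  So the maximum in~\eqref{eq:three} is attained at $u^*$ and equals
  $P$.

  \smallskip
  \emph{Step 3: the equality cases.}
  Let $u^*$ now be any maximizer, put $g^*=Gu^*$, and consider the
  system
  \begin{equation}\label{eq:system}
    Av=f,\qquad v=\mu g^*,\qquad \mu=|v| .
  \end{equation}
  For $u=u^*$, equality holds in~\eqref{eq:weak} exactly when
  $g^*_e=\sign v_e$ wherever $v_e\ne0$, that is, when $v=|v|g^*$. Thus
  $v$ solves BP if and only if~\eqref{eq:system} holds for some $\mu$.
  Likewise, for every $\mu\ge0$,
  \begin{equation}\label{eq:lower}
    \Lyap(\mu)\ge\Phi(\mu,u^*)=P+\frac12\ip{\mu}{1-(g^*)^2}\ge P .
  \end{equation}
  The first inequality is tight exactly when $A(\mu g^*)=f$, by
  Lemma~\ref{lem:max}, and the second exactly when $|\mu g^*|=\mu$. Thus
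  $\Lyap(\mu)=P$ if and only if~\eqref{eq:system} holds for some $v$.
  Since BP has a solution, so does~\eqref{eq:system}. Therefore
  $\min\Lyap=P$, and~\eqref{eq:system} is the
  bijection~\eqref{eq:relation}.
\end{proof}

\begin{Remark}
  Step~1 is the continuation argument of~\cite{FCP}, except that the
  envelope identity $\nabla_u\Phi=0$ saves us from differentiating the
  linear system. Step~2 proves strong duality for BP. A reader who takes
  that for granted, as is done in~\cite{FCP}, needs only the
  inequality~\eqref{eq:weak} from it.
\end{Remark}

\section{Long-time convergence}
\label{sec:conv}

For $\nu\ge0$ and $\mu>0$, define the relative entropy
\[
  H(\nu,\mu):=\sum_{e=1}^m
  w_e\Big(\nu_e\log\frac{\nu_e}{\mu_e}-\nu_e+\mu_e\Big),
  \qquad 0\log0:=0 .
\]
The $e$-th term tends to zero as $\mu_e\to\nu_e$, and grows strictly as
$\mu_e$ moves away from $\nu_e$. Hence $H\ge0$, and for fixed $\nu$ we
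have $H(\nu,\mu)\to0$ if and only if $\mu\to\nu$.

The logarithmic part of $H$, and the estimate of its derivative used
below, are standard in this subject~\cite{B13,SV,BBKKM}. Relative entropy
gives rates for the directed dynamics in~\cite{B16}, and for the gradient
flow $\partial_t\mu=\mu(g^2-1)$ in~\cite[Theorem~4.2]{B21}. We follow the
usual scheme for such gradient flows~\cite{ABB}.
Inequality~\eqref{eq:sandwich} below, which refines~\eqref{eq:key}, is
what makes it apply to PD.

\begin{Prop}\label{prop:conv}
  For every minimizer $\mu^*$ of $\Lyap$ and every $t>0$,
  \begin{equation}\label{eq:rate}
    P\le\|v(t)\|\le\Lyap(\mu(t))\le P+\frac{H(\mu^*,\hat\mu)}{t}.
  \end{equation}
  As $t\to\infty$, the flux $v(t)$ converges to a solution $v^\infty$ of
  BP, and $\mu(t)\to|v^\infty|$.
\end{Prop}

\begin{proof}
  Along the trajectory $f^Tu=\ip{\mu}{g^2}$, so
  $\Lyap(\mu)=\frac12\ip{\mu}{g^2+1}$. Pairing the inequalities
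  $|g|\le\frac12(g^2+1)\le g^2-(|g|-1)$ with $\mu$ gives
  \begin{equation}\label{eq:sandwich}
    P\le\|v\|\le\Lyap(\mu)\le f^Tu-\ddt\|\mu\| .
  \end{equation}
  Write $\mu^*=|v^*|$ with $v^*$ a solution of BP. Then $\|\mu^*\|=P$
  and $\ip{\mu^*}{|g|}\ge\ip{v^*}{g}=f^Tu$, whence
  \begin{equation}\label{eq:entropy}
    \ddt H(\mu^*,\mu)=\ddt\|\mu\|-\ip{\mu^*}{|g|-1}
    \le P-\Lyap(\mu)\le0 .
  \end{equation}
  Since $\Lyap(\mu(t))$ is nonincreasing and $H\ge0$, integration over
  $[0,t]$ yields~\eqref{eq:rate}.

  By~\eqref{eq:bounds}, $\mu(t_k)\to\mu^\infty\ge0$ for some
  $t_k\to\infty$. For every $z\in\R^n$ we have
  $\Phi(\mu^\infty,z)=\lim\Phi(\mu(t_k),z)\le\lim\Lyap(\mu(t_k))=P$, so
  $\mu^\infty$ minimizes $\Lyap$. By~\eqref{eq:entropy} the function
  $H(\mu^\infty,\mu(t))$ is then nonincreasing, and it tends to zero
  along $t_k$. Hence $\mu(t)\to\mu^\infty$.

  Finally, let $u^*$ be a dual maximizer and $g^*=Gu^*$. By
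  Cauchy--Schwarz, \eqref{eq:expand} and~\eqref{eq:lower},
  \begin{align*}
    \|v-\mu g^*\|^2\le\|\mu\|\,\ip{\mu}{(g-g^*)^2}
    &=2\|\mu\|\big(\Lyap(\mu)-\Phi(\mu,u^*)\big)\\
    &\le2\|\mu\|\big(\Lyap(\mu)-P\big)\longrightarrow0 .
  \end{align*}
  So $v(t)\to v^\infty:=\mu^\infty g^*$. By~\eqref{eq:relation},
  $v^\infty$ solves BP and $|v^\infty|=\mu^\infty$.
\end{proof}

\begin{Remark}
  The limit may depend on the initial datum. In the example of
  Remark~\ref{rem:unique} the ratio $\mu_1/\mu_2$ is constant, and
  $\mu^\infty=\hat\mu/(\hat\mu_1+\hat\mu_2)$.
\end{Remark}

\section{Conclusions}

Physarum Dynamics supplies its own optimality certificate: every cluster
point of the time-averaged potential solves the dual of BP. With this
certificate, BP and the minimization of $\Lyap$ reduce to the same
system~\eqref{eq:system}, and the theorem of Facca, Cardin and Putti
follows from calculus and the basic theorem on ODEs. Pairing the equation
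for $\log\mu$ with an optimal conductivity then gives the convergence of
the whole trajectory.

\end{document}
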